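# RECURRENT MEMORY REPAIR ON ARBITRARY SEQUENCES: TWO DISCONTINUOUS FEATURES ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which gate features let a normalized recurrent memory improve its prediction at a fixed sensitivity budget, uniformly in the sequence length $T$. Anonymous (2027) showed that one squared-difference feature suffices for two alternating sequences. We prove that two indicators, marking upward and downward crossings of a threshold, suffice for arbitrary bounded sequences with nondegenerate variance. The number two is optimal among bounded finite-window features. For i.i.d. candidates supported on an interval, any finite set of continuous features, together with one arbitrary feature, has a best gain that vanishes polynomially in $T$ at small budgets. We also determine exact rates for polynomial features. In particular, arbitrarily small noise with a density makes the squared-difference repair decay as $T^{-1/6}$. Finally, we classify all minimal repairs by features of two consecutive candidates. On uniform data, their best length-uniform efficiency is exactly $3/4$, and no finite set of such features reaches efficiency one.

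## 1 INTRODUCTION

Retention gates determine how much each past input contributes to the output of a gated sequence model (Beck et al., 2024; Lin et al., 2025). In normalized recurrent memory, the output is an average of candidate values $z_1,\dots,z_T$:

$$m_T=\sum_i p_iz_i,\qquad p_i\propto\iota_i\prod_{k=i+1}^T f_k .$$

Here $\iota_i>0$ are fixed write strengths and $f_k$ are sigmoid gates with shared coefficients. The probability vector $p$ is the allocation. A sensitivity budget limits how far an update may move $p$.

Anonymous (2027, Theorem 3.1) found that small gate errors can accumulate until they exhaust this budget. That theorem concerns the two sequences $z_{a,i}=c_a(-1)^i$, with $0<c_1<c_2\le1$. Write $v_j=z_{j+1}-z_j$. Gate features $1,v$ are optimal to first order, but their best gain at Kullback–Leibler (KL) budget $\tau$ has order $\min\{\sqrt\tau,\tau^{1/4}/\sqrt T\}$. Adding $v^2$ restores the order $\sqrt\tau$. This repair solves one equation for each of the two amplitudes. Can a fixed number of features repair arbitrary sequences, and if so, how many are needed?

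We show that the answer is two. For a threshold $\kappa$, define the crossing features

$$\phi^\uparrow_\kappa=\mathbf 1\{z_j\le\kappa<z_{j+1}\},\qquad \phi^\downarrow_\kappa=\mathbf 1\{z_{j+1}\le\kappa<z_j\}.\tag{1}$$

They restore the order $\sqrt\tau$ with no assumption of periodicity, sign pattern or independence. The harder part is the converse. Even after arbitrarily many continuous features have been supplied, two further features are necessary (Section 3).

Section 4 expresses the cost of an update through an explicit norm and derives exact rates for polynomial features. Section 5 shows that length-independent repair requires features with finitely many values, and computes the resulting loss of efficiency. Table 1 compares the rates.

**Table 1: Order of the best gain** at KL budget $\varepsilon^2$ or operator budget $\varepsilon$. Entries marked † are due to Anonymous (2027).

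| Candidates | Features $1,v$ | With $v^2$ added | With crossing features added |
|---|---|---|---|
| Two alternating sequences | $\min\{\varepsilon,(\varepsilon/T)^{1/2}\}$ † | $\varepsilon$ † | $\varepsilon$ (one addition) |
| The same, with small noise having a density | $\min\{\varepsilon,(\varepsilon/T)^{1/2}\}$ | $\min\{\varepsilon,(\varepsilon/\sqrt T)^{1/3}\}$ | $\varepsilon$ (one addition) |
| I.i.d. uniform | $\min\{\varepsilon,(\varepsilon/\sqrt T)^{1/2}\}$ | $\min\{\varepsilon,(\varepsilon/\sqrt T)^{1/3}\}$ | $\varepsilon$ (two additions) |

## 2 MEMORY, FEATURES AND BUDGETS

**Shared gates.** Candidates $z_i\in[-1,1]$ are drawn from a law on sequences. A weighted finite data set is a special case. Fix a baseline gate $f_*\in(0,1)$ and a window length $w\ge2$, and put $X_j=(z_{j-w+2},\dots,z_{j+1})$. Candidates with nonpositive indices serve only as context.

A *feature* is a bounded Borel function on $[-1,1]^w$. It is a *pair feature* if $w=2$. A *dictionary* $S$ is a finite-dimensional linear space of features, fixed as the length and budget vary. An update $s\in S$ sets

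$$f_{j+1}=\operatorname{sigm}\big(\operatorname{logit}f_*+s(X_j)\big).$$

All dictionaries therefore share the baseline $s=0$, whose allocation is $p^0$. The log-gate changes by $\ell(s(X_j))$, where

$$\ell(u)=-\log\{f_*+(1-f_*)e^{-u}\},\qquad \psi(a):=\ell^{-1}(a)=-\log\frac{e^{-a}-f_*}{1-f_*}.$$

The inverse is defined for $a<-\log f_*$. Near zero, $\psi(a)=\sum_{n\ge1}\psi_na^n$ with every $\psi_n>0$ (Anonymous, 2027, Eq. (18)).

**Gain and costs.** For any feature $g$, let

$$p^g_i\propto p^0_i\exp\sum_{j=i}^{T-1}g(X_j).\tag{2}$$

The update $s$ has allocation $p^{\ell(s)}$. Averaging over sequences, define

$$G(g)=\mathbb E\sum_i(p^0_i-p^g_i)z_i,\qquad \mathcal K(g)=\mathbb E\,D_{\rm KL}(p^g\|p^0),\qquad \mathcal V(g)=\mathbb E\|p^g-p^0\|_1 .$$

The response $B^{\rm KL}_S(T,\tau)$ is the supremum of $G(\ell(s))$ over $s\in S$ with $\mathcal K(\ell(s))\le\tau$. The operator response $B^{\rm op}_S(T,\delta)$ uses the constraint $\mathcal V(\ell(s))\le\delta$. For two equally weighted sequences these are the responses of Anonymous (2027).

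A statement about $B_S(T,\varepsilon)$ applies to both $B^{\rm KL}_S(T,\varepsilon^2)$ and $B^{\rm op}_S(T,\varepsilon)$. We use Pinsker's inequality and the standard oscillation bound (Anonymous, 2027, Eq. (28)):

$$\|p-q\|_1\le\sqrt{2D_{\rm KL}(p\|q)}\le\tfrac12\operatorname{osc}(\log p-\log q).\tag{3}$$

Here $\operatorname{osc}$ is the maximum minus the minimum.

**Independent sources.** An *independent source* is a finite mixture of components $a$, with positive weights. In each component the variables $(z_i)_{i\in\mathbb Z}$ are independent, and the law of $z_i$ depends only on the parity of $i$. A component is *diffuse* if both marginal laws have densities. Every row of Table 1 is an independent source.

For these sources we take $p^0$ uniform, as in the earlier theorem, and $T\ge4$ even. The norm $\|g\|$ is the essential supremum of $|g(X_j)|$ over all components and both parities. Features at distance zero are identified. Constants, including those in $\asymp$, may depend on the source, the dictionary, $w$ and $f_*$. They never depend on $T$ or the budget.

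## 3 A TWO-FEATURE REPAIR AND A MATCHING BARRIER

### 3.1 Arbitrary sequences with a shared threshold

Write $\operatorname{Var}_{p^0}$ and $\operatorname{Cov}_{p^0}$ for moments over the index $i\sim p^0$ within one sequence. Put

$$V=\mathbb E\operatorname{Var}_{p^0}(z),\qquad \gamma_\kappa=\mathbb E\operatorname{Cov}_{p^0}(z,\mathbf 1\{z>\kappa\}).$$

**Theorem 3.1 (Minimal repair on arbitrary sequences).**

*(a) Take any candidate law, any positive write strengths and any $T\ge2$. If $S$ contains the two features (1), then*

$$\tfrac12\gamma_\kappa\,\varepsilon\le B_S(T,\varepsilon)\le\sqrt2\,\varepsilon\qquad\text{for }0<\varepsilon<\min\{1,-\log f_*\}.$$

*Some threshold satisfies $\gamma_\kappa\ge V/2$. If all baseline outputs are zero, $\kappa=0$ does. If the sequences cross $\kappa$ at every step, it suffices that $S$ contain $1$ and $\phi^\uparrow_\kappa$.*

*(b) Let the candidates be i.i.d., with support a nondegenerate interval. Let $S$ be spanned by finitely many continuous features and one arbitrary feature, with any window length. There are $C,\alpha,\varepsilon_0>0$ such that*

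$$B_S(T,\varepsilon)\le C(\varepsilon/\sqrt T)^{\alpha}\qquad\text{for all even }T\ge4\text{ and }0<\varepsilon\le\varepsilon_0.\tag{4}$$

*(c) Bound (4) also holds for every independent source with a diffuse component, if all features in $S$ are real analytic near $[-1,1]^w$.*

On alternating data, part (a) uses one addition to the bias family, as the earlier theorem does. It allows any number of sequences and arbitrary nonperiodic amplitudes. For an independent source with $\mathbb Ev_1^2>0$, one threshold works at all lengths (Appendix A.1). Part (b) covers the hidden units of any fixed ReLU or tanh network applied to a window.

**Why continuous features are insufficient.** Upward and downward crossings alternate in every sequence, so opposite log-gate changes at these crossings cancel. For a general dictionary, length-independent gain forces exact cancellation around almost every cycle of candidates. We show that such cancellation can persist along a curve of sigmoid updates only if the features involved take finitely many values. On a connected support, a continuous feature of this kind is constant.

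The support condition in (b) is sharp. If the support has a gap, we can put $\kappa$ inside it, and the features (1) then agree almost surely with continuous ones.

### 3.2 A fixed task with recomputed gates

Fix the target $-1$. Anonymous (2027, Corollary 3.2) proved that the squared-loss improvement survives candidate perturbations when the gate values are frozen. The crossing repair allows the gates to be recomputed from the perturbed candidates. Write $m^0(e)$ and $m(e)$ for the baseline and updated outputs on $z+e$.

**Corollary 3.2 (Perturbations with recomputed gates).** *Suppose all baseline outputs on the unperturbed data are zero. For $0<\varepsilon<\min\{1,-\log f_*\}$, take $s=\psi(\varepsilon)\phi^\uparrow_0+\psi(-\varepsilon)\phi^\downarrow_0$. Both budgets hold on every perturbed sequence, and*

$$\mathbb E\inf_{\max_i|e_i|\le V/8}\tfrac12\big[(1+m^0(e))^2-(1+m(e))^2\big]\ge V\varepsilon/16 .$$

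## 4 CUMULATIVE DRIFT: A COST NORM AND EXACT RATES

### 4.1 The cost of an update

For a component $a$ of an independent source, define the drift and fluctuation of a feature $g$ by

$$\beta_a(g)=\lim_n\frac1n\mathbb E_a\sum_{j=1}^ng(X_j),\qquad \sigma_a(g)^2=\lim_n\frac1n\operatorname{Var}_a\sum_{j=1}^ng(X_j).$$

Set

$$\Pi(g)=\max_a\{|\beta_a(g)|+\sigma_a(g)\},\qquad \mathcal N_T(g)=\|g\|+\max_a\{T|\beta_a(g)|+\sqrt T\sigma_a(g)\}.$$

**Theorem 4.1 (Cost characterization).** *For an independent source, every feature $g$ satisfies*

$$\mathcal V(g)\le\sqrt{2\mathcal K(g)}\le C\mathcal N_T(g).$$

*For every dictionary $S$ there is $\delta_0>0$ with the following property. If $s\in S$, $g=\ell(s)$ and $\mathcal V(g)\le\delta_0$, then*

$$\|s\|+\mathcal N_T(g)\le C\mathcal V(g),\qquad |G(g)|\le C\|s\|.$$

No bound on the coefficients of $s$ is assumed. The theorem therefore localizes the whole feasible set for every dictionary.

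### 4.2 Polynomial features

Let $\mathcal P_q$ be the polynomials in $v$ of degree at most $q$. The bias and square families of Anonymous (2027) are $\mathcal P_1$ and $\mathcal P_2$. Write $\beta(g)=(\beta_a(g))_a$.

**Theorem 4.2 (Exact response laws).** *Consider an independent source and sufficiently small $\varepsilon>0$.*

*(a) If the numbers $\beta_a(v^2)$ are not all equal, then*

$$B_{\mathcal P_1}(T,\varepsilon)\asymp\min\{\varepsilon,(\varepsilon/T)^{1/2}\}.$$

*(b) Let $q\ge1$. If some component is diffuse and the linear map $\beta$ is surjective on $\mathcal P_q$, then*

$$B_{\mathcal P_q}(T,\varepsilon)\asymp\min\{\varepsilon,(\varepsilon/\sqrt T)^{1/(q+1)}\}.$$

Part (a) contains the earlier small-budget barrier, where $\beta_a(v^2)=4c_a^2$. Surjectivity in (b) is automatic for one component. It also holds for $q\ge2$ and two components with different $\beta_a(v^2)$. Thus, after arbitrarily small diffuse noise is added to the two alternating sequences, the square family has response $\min\{\sqrt\tau,(\tau/T)^{1/6}\}$ up to constants, even with refitted coefficients.

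## 5 ZERO-DRIFT REALIZATION AND LENGTH-UNIFORM EFFICIENCY

### 5.1 What a repair must contain

Define the zero-drift set $Z=\{s\in S:\Pi(\ell(s))=0\}$.

**Theorem 5.1 (Rigidity).** *Fix an independent source and a dictionary $S$. If $0$ is isolated in $Z$, then (4) holds. Otherwise $S$ contains a subspace $S_0$ of dimension at least two whose members take finitely many values almost surely. For an i.i.d. source, all members of $S_0$ also vanish on a common event of positive probability.*

### 5.2 Minimal repairs and their efficiency

For i.i.d. candidates, define the *length-uniform efficiency*

$$\mathcal E(S)=\limsup_{\tau\downarrow0}\ \limsup_{T\to\infty}\frac{B_S^{\rm KL}(T,\tau)^2}{2\tau\operatorname{Var}(z_1)}.$$

The denominator is the leading squared response of unrestricted allocations. Say that $S$ has *$k$ additions* if it is spanned by finitely many continuous pair features and $k$ arbitrary pair features.

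**Theorem 5.2 (Classification and efficiency).** *Let the candidates be i.i.d. with law $\mu$, whose support is a nondegenerate interval.*

*(a) Let $S$ have two additions. Then $\limsup_TB_S(T,\varepsilon)>0$ for every $\varepsilon>0$ if and only if $S$ contains*

$$\phi_A^\uparrow=\mathbf 1\{z_j\notin A,\ z_{j+1}\in A\}\quad\text{and}\quad\phi_A^\downarrow=\mathbf 1\{z_j\in A,\ z_{j+1}\notin A\}$$

*for a Borel set $A$ with $\operatorname{Cov}(z_1,\mathbf 1_A(z_1))\ne0$.*

*(b) Let $\mu$ be uniform on $[-1,1]$, and let $\mathcal E_k$ be the supremum of $\mathcal E(S)$ over dictionaries with $k$ additions. Then $\mathcal E_0=\mathcal E_1=0$ and $\mathcal E_2=3/4$. For every $k$,*

$$1-(\lfloor k/2\rfloor+1)^{-2}\le\mathcal E_k\le1-7^{-12k}.$$

At each fixed length, the single feature $v$ has local efficiency one. When the length grows first, no finite dictionary of pair features has efficiency one on uniform data.

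## 6 DISCUSSION AND CONCLUSION

Two crossing indicators extend same-baseline repair from two alternating sequences to arbitrary sequences. On i.i.d. data with connected support, continuous features cannot replace either of them.

The barriers concern bounded, time-invariant features of a finite window. They do not cover features that use the position or an unbounded history. Two quantitative questions remain open: the best exponent in (4) for a general continuous dictionary of given dimension, and the value of $\mathcal E_k$ for $k\ge3$.

## APPENDIX GUIDE AND PROOF MAP

| Result | Complete proof |
|---|---|
| Theorem 3.1(a), Corollary 3.2 | Appendix A |
| Theorems 4.1 and 4.2 | Appendix B |
| Theorem 5.1, Theorem 3.1(b,c) | Appendix C, using B.1–B.3 |
| Theorem 5.2 | Appendix D |

Appendix E discusses related work.

## A THE CROSSING REPAIR

### A.1 Proof of Theorem 3.1(a)

Put $\chi_i=\mathbf 1\{z_i>\kappa\}$ and $s=\psi(\varepsilon)\phi_\kappa^\uparrow+\psi(-\varepsilon)\phi_\kappa^\downarrow$. Then $\ell(s(X_j))=\varepsilon(\chi_{j+1}-\chi_j)$ exactly. The sum in (2) telescopes, giving $p_i\propto p_i^0e^{-\varepsilon\chi_i}$. By (3), every sequence has KL cost at most $\varepsilon^2/8$ and operator cost at most $\varepsilon/2$.

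We have $e^{-\varepsilon\chi}=1-(1-e^{-\varepsilon})\chi$. Also $\operatorname{Cov}_{p^0}(z,\chi)\ge0$, because $\chi$ is nondecreasing in $z$. Hence

$$\sum_i(p_i^0-p_i)z_i=\frac{(1-e^{-\varepsilon})\operatorname{Cov}_{p^0}(z,\chi)}{\mathbb E_{p^0}e^{-\varepsilon\chi}}\ge\frac\varepsilon2\operatorname{Cov}_{p^0}(z,\chi).\tag{5}$$

Averaging proves the lower bound. The upper bound follows from $G\le\mathcal V\le\sqrt{2\mathcal K}$.

Since $\int_{-1}^1\mathbf 1\{z>\kappa\}\,d\kappa=z+1$, we have $\int_{-1}^1\gamma_\kappa\,d\kappa=V$. Thus some $\gamma_\kappa\ge V/2$. For zero baseline outputs, $\gamma_0=\frac12\mathbb E\,\mathbb E_{p^0}|z|\ge V/2$. If every step crosses $\kappa$, then $\phi_\kappa^\downarrow=1-\phi_\kappa^\uparrow$ on the data. □

For an independent source, the threshold can be chosen independently of $T$. Use

$$\operatorname{Cov}_{p^0}(z,\chi)=\frac1{2T^2}\sum_{i,j}|z_i-z_j|\,|\chi_i-\chi_j|.$$

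Pairs of opposite parity give $\gamma_\kappa\ge\frac14\mathbb E[|v_1|\,|\chi_2-\chi_1|]$. The right side does not depend on $T$, and its integral over $\kappa$ is $\frac14\mathbb Ev_1^2$.

### A.2 Proof of Corollary 3.2

The cost bounds and (5) hold for any real sequence, in particular for $\tilde z=z+e$. Note that $|m^0(e)|\le V/8\le1/8$ and

$$\operatorname{Cov}_{p^0}(\tilde z,\mathbf 1\{\tilde z>0\})\ge\mathbb E_{p^0}\tilde z^+-|m^0(e)|\ge\tfrac12\operatorname{Var}_{p^0}(z)-V/4 .$$

Put $D=m^0(e)-m(e)$. By (5) and the operator bound, $0\le D\le9/16$. The loss decrease is

$$D\{1+m^0(e)-D/2\}\ge D/2\ge\frac\varepsilon4\left\{\tfrac12\operatorname{Var}_{p^0}(z)-V/4\right\}.$$

The last expression does not depend on $e$, and its expectation is $V\varepsilon/16$. □

## B COSTS AND RESPONSE LAWS

### B.1 Martingale decomposition and cycles

We use Gordin's (1969) decomposition within a fixed component, and drop the index $a$. Let $\mathcal F_j$ be generated by $(z_i)_{i\le j+1}$. Put $\tilde g_j=g(X_j)-\mathbb Eg(X_j)$ and

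$$R_j=\sum_{n=1}^{w-1}\mathbb E[\tilde g_{j+n}\mid\mathcal F_j]-\tfrac12\{\mathbb Eg(X_j)-\beta\}.$$

Define $\xi_j$ by

$$g(X_j)=\beta+\xi_j+R_{j-1}-R_j.\tag{6}$$

The numbers $\mathbb Eg(X_j)-\beta$ change sign at each step with constant magnitude, and $\tilde g_{j+n}$ is independent of $\mathcal F_j$ for $n\ge w$. It follows that $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0$.

The variable $R_j$ is a function of the last $w-1$ entries of $X_j$, and $\xi_j$ is a function of $X_j$. These functions depend on $j$ only through its parity. They are linear in $g$ and bounded by $C\|g\|$. Consequently $\sigma^2=\frac12\mathbb E(\xi_1^2+\xi_2^2)$. Thus $\Pi$ is a seminorm with $\Pi(g)\le C\|g\|$, and $\mathcal N_T$ is a norm. Sums of $v$ telescope, so $\Pi(v)=0$ and $\mathcal N_T(v)\le2$.

If $\Pi(g)=0$, then (6) becomes

$$g(X_j)=R_{j-1}-R_j\quad\text{almost surely}.\tag{7}$$

Let $n\ge w$ be even, and let $X_j^\circ$ be the windows of the $n$-periodic extension of $z_1,\dots,z_n$. Each $X_j^\circ$ has the same law as $X_j$. Applying (7) to these windows and summing gives the *cycle identity*

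$$\sum_{j=1}^ng(X_j^\circ)=0\quad\text{almost surely}.\tag{8}$$

### B.2 An upper bound on the gain

**Lemma B.1.** *If $\|g\|\le1$, then $|G(g)|\le C\|g\|$.*

*Proof.* Fix a component, put $p=p^g$, and write $z_i=b+(-1)^ic+\mathring z_i$ with $\mathbb E\mathring z_i=0$. The constant $b$ contributes nothing to the gain. Since $p_i/p_{i+1}=e^{g(X_i)}$ and $T$ is even, the alternating term contributes at most $\sum_l|p_{2l}-p_{2l-1}|\le C\|g\|$.

Let $p_i'$ be the $i$th weight after $z_i$ is replaced by an independent copy. At most $w$ windows change, so $|\log(p_i'/p_i)|\le4w\|g\|$. As $p_i'$ is independent of $z_i$,

$$|\mathbb E\,p_i\mathring z_i|=|\mathbb E(p_i-p_i')\mathring z_i|\le C\|g\|\,\mathbb Ep_i .$$

Sum over $i$ and average over components. □

### B.3 Proof of Theorem 4.1

By (2) and (6),

$$\operatorname{osc}(\log p^g)\le T|\beta|+2\max_{n<T}\Big|\sum_{j=1}^n\xi_j\Big|+C\|g\|.$$

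Doob's $L^2$ inequality and (3) give $\sqrt{2\mathcal K(g)}\le C\mathcal N_T(g)$. Pinsker's and Jensen's inequalities give $\mathcal V\le\sqrt{2\mathcal K}$.

For the converse, put $g=\ell(s)$ and $\delta=\mathcal V(g)$. For $x,y>0$,

$$\min\{1,|\log(x/y)|\}\le2|x-1|+2|y-1|.$$

Fix $1\le n\le T/2$. Apply this with $x=Tp_i^g$ and $y=Tp_{i+n}^g$, sum over $i\le T-n$, and take expectations in component $a$. Each parity of $i$ occurs at least $T/6$ times. Hence

$$\mathbb E_a\min\Big\{1,\Big|\sum_{j=i}^{i+n-1}g(X_j)\Big|\Big\}\le C\delta\qquad(i=1,2).\tag{9}$$

**Localization.** Take $n=1$. Since $|\ell(u)|\ge c\min\{1,|u|\}$, we get $\mathbb E_a\min\{1,|s(X_i)|\}\le C\delta$. For $s\ne0$,

$$\min\{1,|s(X_i)|\}\ge\min\{1,\|s\|\}\,|s(X_i)|/\|s\|.$$

Equivalence of norms on $S$ gives $\sum_{a}\sum_{i=1}^2\mathbb E_a|s(X_i)|\ge c\|s\|$. Thus $\min\{1,\|s\|\}\le C\delta$. For small $\delta_0$, this implies $\|s\|\le C\delta$. Also $\|g\|\le\|s\|$, so Lemma B.1 gives the gain bound.

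**Accumulation.** Take $n=2\lfloor T/4\rfloor\ge T/4$. In a fixed component put

$$Y=n\beta+\sum_{j=1}^n\xi_j,\qquad M^2=\mathbb EY^2=n^2\beta^2+n\sigma^2 .$$

By (6) and (9), $\mathbb E\min\{1,|Y|\}\le C\delta$.

Split the $\xi_j$ into residue classes modulo $w$. Within a class they are independent, centered and bounded by $C\delta$. The fourth moment of their sum is therefore at most $3M^4+C\delta^2M^2$. If $M\ge\delta$, it follows that $\mathbb EY^4\le CM^4$. The Paley–Zygmund inequality then gives $\Pr(|Y|\ge M/2)\ge c$, and so $\min\{1,M/2\}\le C\delta$.

For small $\delta_0$, we conclude that $M\le C\delta$ in either case. This bounds $T|\beta|+\sqrt T\sigma$. □

### B.4 A lower bound on the gain

**Lemma B.2.** *Suppose $\mathbb Ev_1^2>0$, and fix $C_0$. There is $c>0$ such that $G(\lambda v+\rho)\ge c\lambda$ whenever $0<\lambda\le c$, $\|\rho\|\le C_0\lambda^2$ and $\mathcal N_T(\rho)\le c$.*

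*Proof.* By telescoping, $p_i^{tv+\rho}\propto p_i^\rho e^{-tz_i}$. The derivative of its mean in $t$ is minus its variance. For $0\le t\le1$, its density relative to $p^\rho$ is at least $e^{-2}$. Therefore

$$G(\lambda v+\rho)\ge G(\rho)+e^{-2}\lambda\,\mathbb E\operatorname{Var}_{p^\rho}(z)\ge-C\lambda^2+e^{-2}\lambda\{V-4\mathcal V(\rho)\},$$

where we used Lemma B.1. The variance within consecutive pairs gives $V\ge\frac14\mathbb Ev_1^2$. Finally, $\mathcal V(\rho)\le C\mathcal N_T(\rho)$. □

### B.5 Proof of Theorem 4.2

Under either budget, Theorem 4.1 shows that every feasible $s$ satisfies $G\le C\|s\|\le C\varepsilon$ and $\mathcal N_T(\ell(s))\le C\varepsilon$. In particular, Taylor expansions in $s$ apply on the whole feasible set.

**Part (a).** Write $s=b+\vartheta v$. The features $1,v$ are independent, because $\beta_a(v)=0$ and $v\neq0$. Hence $\|s\|\asymp|b|+|\vartheta|$. Expansion gives

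$$\beta_a(\ell(s))=\ell'(0)b+\tfrac12\ell''(0)\{b^2+\vartheta^2\beta_a(v^2)\}+O(\|s\|^3),$$

with $\ell'(0),\ell''(0)\ne0$. Let $D=\max_a|\beta_a(\ell(s))|$. One component gives $|b|\le C(D+\|s\|^2)$. Subtracting two components with different $\beta_a(v^2)$ gives $\vartheta^2\le C(D+\|s\|^3)$. Thus $\|s\|^2\le CD\le C\varepsilon/T$, which proves the upper bound.

For the lower bound take $s=\psi_1\lambda v$. Then $\ell(s)=\lambda v+\rho$, with $\|\rho\|\le C\lambda^2$ and $\mathcal N_T(\rho)\le CT\lambda^2$. For small $c$, the choice $\lambda=c\min\{\varepsilon,\sqrt{\varepsilon/T}\}$ is feasible by Theorem 4.1. Lemma B.2 gives gain of order $\lambda$.

**Part (b), upper bound.** We first show that a polynomial $P(v)$ with $\Pi(P)=0$ is a multiple of $v$. Apply (8) with $w=2$ and $n=4$ in a diffuse component:

$$P(x_2-x_1)+P(x_3-x_2)+P(x_4-x_3)+P(x_1-x_4)=0.$$

This holds on a set of positive Lebesgue measure, hence identically. Identifying variables shows in turn that $P(0)=0$, that $P$ is odd, and that $P$ is additive. So $P$ is a multiple of $v$.

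Put $r=q+1$. For small $s\in\mathcal P_q$, Taylor expansion gives $\ell(s)=P+O(\|s\|^{r+1})$ with $P\in\mathcal P_{qr}$. The seminorm $\Pi$ is a norm on the finite-dimensional space $\mathcal P_{qr}/\mathbb Rv$. Hence some $\lambda$ satisfies

$$\|\ell(s)-\lambda v\|\le CD,\qquad D:=\Pi(\ell(s))+\|s\|^{r+1}.$$

In particular $|\lambda|\le C\|s\|$, and applying $\psi$ gives $\|s-\psi(\lambda v)\|\le CD$.

Since $\psi_r\ne0$ and $v^r\notin\mathcal P_q$, the distance from $\psi(\lambda v)$ to $\mathcal P_q$ is at least $c|\lambda|^r$. Thus $|\lambda|^r\le CD$ and $\|s\|\le C(|\lambda|+D)\le CD^{1/r}$. Absorbing the term $\|s\|^{r+1}$ yields

$$\|s\|^r\le C\,\Pi(\ell(s))\le C\varepsilon/\sqrt T.$$

**Part (b), lower bound.** Put $s_\lambda=\sum_{n=1}^q\psi_n\lambda^nv^n$. Then $\ell(s_\lambda)=\lambda v+O(\lambda^r)$, so $\beta(\ell(s_\lambda))=O(\lambda^r)$. Choose a subspace $W\subseteq\mathcal P_q$ on which $\beta$ is an isomorphism onto its target. The implicit function theorem gives $e_\lambda\in W$ with

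$$\beta(\ell(s_\lambda+e_\lambda))=0,\qquad\|e_\lambda\|=O(\lambda^r).$$

The remainder $\rho=\ell(s_\lambda+e_\lambda)-\lambda v$ has $\beta(\rho)=0$ and $\|\rho\|\le C\lambda^r$. Therefore $\mathcal N_T(\rho)\le C\sqrt T\lambda^r$. Take $\lambda=c\min\{\varepsilon,(\varepsilon/\sqrt T)^{1/r}\}$, and apply Theorem 4.1 and Lemma B.2. □

## C RIGIDITY OF ZERO-DRIFT UPDATES

### C.1 Results used

1. **Ax's theorem** (Ax, 1971). If $u_1,\dots,u_M\in t\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, with $M\ge1$, then $\mathbb C(u_1,\dots,u_M,e^{u_1},\dots,e^{u_M})$ has transcendence degree at least $M+1$ over $\mathbb C$.
2. **Łojasiewicz's inequality** (Łojasiewicz, 1965). If a real-analytic function $\zeta\ge0$ has an isolated zero at $0\in\mathbb R^k$, then $\zeta(s)\ge c\|s\|^{2r}$ near $0$, for some $c,r>0$.
3. **Curve selection** (Łojasiewicz, 1965). Let $E$ be defined near $0$ by finitely many real-analytic equations and inequalities, with $0\in\overline{E}$. There is an analytic arc $s_t$, $|t|<t_0$, with $s_0=0$ and $s_t\in E$ for $0<t<t_0$.
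4. **Block factors repeat values** (Alon & Feldheim, 2014; Holroyd & Liggett, 2016, Section 4). If the $z_i$ are i.i.d. and $F$ is measurable with finite range, then $\Pr\{F(z_1,\dots,z_n)=F(z_2,\dots,z_{n+1})\}>0$.

### C.2 Finiteness of sigmoid cycles

**Lemma C.1.** *Let $L$ be a $k$-dimensional real space of convergent real power series in $t$ without constant term. For each $n\ge1$, the equation*

$$\ell(u_1)+\dots+\ell(u_n)=0\tag{10}$$

*has finitely many solutions in $L^n$. The entries of all solutions together span a $\mathbb Q$-space of dimension at most $(n+1)k$.*

*Proof.* Let $F$ be the field generated over $\mathbb C$ by a basis of $L$ and its derivatives through order $n$. Its transcendence degree is at most $(n+1)k$. We first show that $e^{u_j}$ is algebraic over $F$ for every entry of every solution.

Discard the zero entries, leaving $u_1,\dots,u_{n'}$, each with $u_j'\neq0$. Put $Y_j=\ell'(u_j)u_j'$. The sigmoid identity $\ell''=-\ell'(1-\ell')$ gives the Riccati equation

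$$Y_j'=Y_j^2+(u_j''/u_j'-u_j')Y_j.$$

By induction on $m\le n$,

$$Y_j^{(m-1)}=(m-1)!\,Y_j^m+P_{j,m}(Y_j).$$

Here $P_{j,m}$ has degree less than $m$. Its coefficients are rational in $u_j',\dots,u_j^{(m)}$, so they lie in $F$.

Differentiating (10) $m$ times, for $m=1,\dots,n'$, gives $n'$ polynomial equations over $F$ in $Y_1,\dots,Y_{n'}$. Their leading forms are nonzero multiples of the power sums $\sum_jY_j^m$. By Newton's identities, these forms have no common zero except the origin. The homogenized system therefore has no point on the hyperplane at infinity. A projective variety of positive dimension meets every hyperplane, so the system is zero-dimensional. Hence every $Y_j$ is algebraic over $F$. So is $e^{u_j}$, which is a Möbius function of $\ell'(u_j)=Y_j/u_j'$.

Thus all entries $u$ of all solutions, and their exponentials, are algebraic over the same field $F$. Ax's theorem gives the stated bound on their $\mathbb Q$-span. In particular, there are only countably many solutions.

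Identify $L^n$ with $\mathbb R^{nk}$. The series have no constant term, so each Taylor coefficient of (10) is a polynomial in these coordinates. The solution set is therefore real algebraic, and has finitely many connected components. Each component is countable and connected, hence a point. □

### C.3 The span of a zero-drift arc

**Lemma C.2.** *Let $s_t$ be an analytic arc in $S$ with $s_0=0$ and $s_t\in Z\setminus\{0\}$ for $0<t<t_0$. Its linear span $S_0$ has all the properties stated in Theorem 5.1.*

*Proof.* Choose a basis $\phi=(\phi_1,\dots,\phi_k)$ of $S_0$, and write $s_t=\theta(t)\cdot\phi$. The germs $\theta_1,\dots,\theta_k$ are linearly independent, because the arc spans $S_0$. Let $L$ be their real span.

*Finite range.* Fix an even $n\ge w$. Almost surely, (8) holds with $g=\ell(s_t)$ for all rational $t\in(0,t_0)$ at once. By analyticity, the germs $u_j=\theta\cdot\phi(X_j^\circ)$ then solve (10). Lemma C.1 leaves finitely many possibilities for $u_j$, and $u_j$ determines the vector $\phi(X_j^\circ)$. Since $X_j^\circ$ has the law of $X_j$, the vector $\phi(X_j)$ takes finitely many values almost surely.

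*Dimension.* Suppose $k=1$, and choose a component in which $\phi_1$ is not almost surely zero. The function $c\mapsto\beta_a(\ell(c\phi_1))$ is strictly concave, so it has at most two zeros. But it vanishes at the infinitely many values $\theta_1(t)$, $0<t<t_0$. Hence $k\ge2$.

*A common zero.* Let the source be i.i.d., and fix $t\in(0,t_0)$. Apply (7) to $g=\ell(s_t)$. The difference $R_0-R_w=\sum_{j=1}^wg(X_j)$ has finite range almost surely. Since $R_0$ and $R_w$ are independent, conditioning on $R_w$ shows that $R_0$ does too.

The block-factor result now gives $\Pr(R_0=R_1)>0$, that is, $\Pr\{s_t(X_1)=0\}>0$. So one of the finitely many atoms $b$ of $\phi(X_1)$ satisfies $b\cdot\theta(t)=0$. Some atom does so for uncountably many $t$. For that atom, $b\cdot\theta$ vanishes identically, and hence $b=0$. □

### C.4 Proofs of Theorem 5.1 and Theorem 3.1(b,c)

The function

$$\zeta(s)=\sum_a\{\beta_a(\ell(s))^2+\sigma_a(\ell(s))^2\}$$

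has zero set $Z$. It is real analytic near $0$: the power series of $\ell(s)$ converges in $\|\cdot\|$, and each $\beta_a^2+\sigma_a^2$ is a bounded quadratic form.

For small $\varepsilon$, Theorem 4.1 gives $\|s\|\le C\varepsilon$ and $\zeta(s)\le C\varepsilon^2/T$ for every feasible $s$. If $0$ is isolated in $Z$, Łojasiewicz's inequality yields

$$G(\ell(s))\le C\|s\|\le C(\varepsilon/\sqrt T)^{1/r}.$$

Otherwise, curve selection in $Z\setminus\{0\}$ and Lemma C.2 give $S_0$. This proves Theorem 5.1.

For Theorem 3.1(b), let $I$ be the support interval. A continuous feature that has finite range almost surely has finite range on $I^w$, and is therefore constant there. If it vanishes with positive probability, it is zero. Thus the span $S_0$ of any arc in Lemma C.2 meets the continuous features only in $0$. If $S$ is spanned by continuous features and $k$ others, it follows that

$$2\le\dim S_0\le k.\tag{11}$$

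For $k\le1$ no such arc exists, and (4) follows.

For Theorem 3.1(c), a finite-valued feature is constant on a set of positive Lebesgue measure, by the diffuse component. If it is analytic, it is constant everywhere. Such features span at most one dimension, so Theorem 5.1 again gives (4). □

## D PAIR FEATURES: CLASSIFICATION AND EFFICIENCY

Assume the hypotheses of Theorem 5.2. By (7), every $s\in Z$ has a *potential* $h=h_s$ with

$$\ell(s(x,y))=h(y)-h(x)\quad\text{for }\mu^2\text{-almost all }(x,y),\qquad\|h\|_\infty\le C\|s\|.$$

Let $\mu_h$ be the probability measure proportional to $e^{-h}\mu$.

### D.1 The long-sequence limit

**Lemma D.1.** *For each sufficiently small $\varepsilon$, some $s\in Z$ with $\|s\|\le C\varepsilon$ has a potential $h$ satisfying*

$$\limsup_TB_S(T,\varepsilon)=\int x\,d(\mu-\mu_h).$$

*Under the KL budget, also $D_{\rm KL}(\mu_h\|\mu)\le\varepsilon^2$.*

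*Proof.* Choose feasible updates $s_T$ whose gains tend to the limit superior along a subsequence. By Theorem 4.1, we may assume $s_T\to s\in Z$ with $\|s\|\le C\varepsilon$. Put $\rho_T=\ell(s_T)-\ell(s)$ and $W=p^{\rho_T}$. The allocation of $s_T$ satisfies

$$p_ie^{h(z_i)}=\frac{W_i}{\sum_jW_je^{-h(z_j)}}.$$

Since $\|\rho_T\|\to0$, the ratios $W_i/W_{i+1}$ tend uniformly to one. As $T\to\infty$, this forces $\max_iW_i\to0$ uniformly. Resampling $z_i$ changes every $W_j$ by a factor $1+o(1)$. It therefore changes the displayed ratio by a factor $1+o(1)$, uniformly in $i$ and in the sequence, outside a null set.

The probability measure $\nu_T=\mathbb E\sum_ip_i\delta_{z_i}$ has density $\sum_i\mathbb E[p_i\mid z_i=x]$ with respect to $\mu$. We have shown that this density is proportional to $e^{-h(x)}(1+o(1))$. Thus it converges uniformly to $d\mu_h/d\mu$.

The gain equals $\int x\,d(\mu-\nu_T)$. Data processing, applied to the map from a sequence and an index $i$ to $z_i$, gives $D_{\rm KL}(\nu_T\|\mu)\le\mathcal K(\ell(s_T))$. Both claims follow in the limit. □

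### D.2 The number of levels

We use the three-variable case of the theorem of Evertse & Zannier (2008). Let $K$ be a transcendental extension of $\mathbb C$. Let $\Gamma\subseteq(K^*)^3$ be a group containing $(\mathbb C^*)^3$, with $\Gamma/(\mathbb C^*)^3$ of rank $r$. Fix $a_1,a_2,a_3\in K^*$. Then the solutions of $\sum_ia_ix_i=1$ in $\Gamma$ whose three terms are linearly independent over $\mathbb C$ lie in at most $1+3^r+6^r$ cosets of $(\mathbb C^*)^3$.

**Lemma D.2.** *Let $S$ have $k\ge2$ additions. For all sufficiently small $s\in Z$, the potential $h_s$ takes at most $7^{6k}$ values almost surely. If $k=2$, it takes at most two.*

*Proof.* For $N\ge2$, the analytic function

$$\Lambda_N(s)=\mathbb E\prod_{1\le i<j\le N}\ell(s(z_i,z_j))^2$$

is positive at $s\in Z$ exactly when the essential range of $h_s$ has at least $N$ points. Suppose $Z\cap\{\Lambda_N>0\}$ accumulates at $0$. We must bound $N$.

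Select an analytic arc $s_t$ in this set. By (11), its coefficient space $L$ has dimension at most $k$. Choose $x_1,\dots,x_N$ such that the potential identity holds for all pairs $i\ne j$ and all rational $t\in(0,t_0)$, and such that the potential values are distinct at one such $t$. These choices have positive probability. Put $\eta_1=0$ and $\eta_j(t)=\ell(s_t(x_1,x_j))$ for $j\ge2$. The germs $\eta_j$ are distinct and vanish at zero. By analyticity,

$$\psi(\eta_j-\eta_i)\in L\qquad\text{for all }i,j.$$

*Two additions.* Suppose $N\ge3$. The germs $a=\eta_2-\eta_1$, $b=\eta_3-\eta_2$ and $c=\eta_1-\eta_3$ are nonzero and sum to zero. Relabel them so that $a$ has the smallest vanishing order $n\ge1$. Then $\psi(a)$ has order $n$, and $\psi(a)+\psi(-a)$ has order $2n$.

When $a+b+c=0$, each odd power sum is a polynomial multiple of $abc$, and $a^3+b^3+c^3=3abc$. Summing over the three germs gives

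$$\sum_{x=a,b,c}\{\psi(x)-\psi(-x)\}=abc\,\{6\psi_3+O(t)\},$$

which has finite order at least $3n$. These three elements of $L$ have distinct orders, so $k\ge3$.

*General $k$.* For $j\ge2$, put

$$U_\pm=e^{-\psi(\pm\eta_j)}=\frac{e^{\mp\eta_j}-f_*}{1-f_*}.$$

Direct expansion gives

$$f_*U_++f_*U_-+(1-f_*)U_+U_-=1+f_* .$$

The pair $(\psi(\eta_j),\psi(-\eta_j))$ solves (10) with $n=2$. By Lemma C.1, all the $U_\pm$ lie in a multiplicative group of rank at most $3k$. The triples $(U_+,U_-,U_+U_-)$ therefore lie in a group of rank at most $6k$.

The three entries span the same complex space as $1,e^{\eta_j},e^{-\eta_j}$, so they are linearly independent. This independence also shows that two such solutions in one coset of $(\mathbb C^*)^3$ coincide. Different $j$ give different triples. The Evertse–Zannier bound, with $K=\mathbb C((t))$, yields $N\le2+3^{6k}+6^{6k}\le7^{6k}$. □

### D.3 Proof of Theorem 5.2

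**Part (a).** Suppose $S$ contains $\phi_A^\uparrow$ and $\phi_A^\downarrow$. The update $\psi(\lambda)\phi_A^\uparrow+\psi(-\lambda)\phi_A^\downarrow$ has potential $h=\lambda\mathbf 1_A$. By (3), it is feasible at all lengths when $|\lambda|$ is small. By the law of large numbers, its gain tends to $\int x\,d(\mu-\mu_h)$. This is positive when $\lambda$ has the sign of the covariance.

Conversely, apply Lemmas D.1 and D.2 along budgets tending to zero. They give updates

$$s_n=\psi(\lambda_n)\phi^\uparrow_{A_n}+\psi(-\lambda_n)\phi^\downarrow_{A_n}\in S,\qquad\lambda_n\to0.$$

Positive gain forces $\lambda_n\ne0$ and $\operatorname{Cov}(z_1,\mathbf 1_{A_n}(z_1))\ne0$. Taking complements, we may assume $\lambda_n>0$.

The finite-valued members of $S$ form a finite-dimensional space, so they are all measurable with respect to one finite partition, up to null sets. Hence the sets $\{s_n>0\}=A_n^c\times A_n$ have finitely many possibilities, and $A_n=A$ along a subsequence. The ratio $-\psi(\lambda_n)/\psi(-\lambda_n)$ exceeds one by strict convexity of $\psi$, and it tends to one. Two of these updates are therefore linearly independent, and they span $\phi_A^\uparrow$ and $\phi_A^\downarrow$.

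**Part (b), upper bounds.** Theorem 3.1(b) gives $\mathcal E_0=\mathcal E_1=0$. For $k\ge2$, take $h$ from Lemma D.1 at budget $\tau$. It has at most $N$ values, with $N$ as in Lemma D.2.

The density $F=d\mu_h/d\mu$ is $1+O(\sqrt\tau)$ uniformly. The KL bound therefore gives $\int(F-1)^2d\mu\le2\tau\{1+O(\sqrt\tau)\}$. Since $F$ is a function of $h$, Cauchy–Schwarz yields

$$\Big(\int x(F-1)\,d\mu\Big)^2\le2\tau\{1+O(\sqrt\tau)\}\operatorname{Var}\big(\mathbb E[z_1\mid h(z_1)]\big).$$

Under the uniform law, a set of probability $q$ has conditional variance at least $q^2/3$, the value for an interval. The mean conditional variance is thus at least $\sum_iq_i^3/3\ge1/(3N^2)$. As $\operatorname{Var}(z_1)=1/3$, we obtain $\mathcal E(S)\le1-N^{-2}$.

**Part (b), lower bounds.** For $k\ge2$, let $N=\lfloor k/2\rfloor+1$. Divide $[-1,1]$ into $N$ equal intervals, and let $J(x)$ be the index of the interval containing $x$. The $2N-2$ features

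$$\mathbf 1\{J(z_{j+1})-J(z_j)=n\},\qquad0<|n|<N,$$

with coefficients $\psi(n\lambda)$, realize the potential $\lambda J$.

As $T\to\infty$, the KL cost tends to $\frac12\lambda^2\operatorname{Var}(J)+O(\lambda^3)$, and the gain tends to $\lambda\operatorname{Cov}(z_1,J)+O(\lambda^2)$. Choose $\lambda>0$ so that the limiting cost is $\tau-\tau^2$. The update is then feasible for all large $T$. Letting $\tau\downarrow0$ gives $\mathcal E(S)\ge\operatorname{Corr}(z_1,J(z_1))^2=1-N^{-2}$. □

## E RELATED WORK: GATE REPAIR AND ZERO-DRIFT STRUCTURE

**Finite-budget repair.** The model, both budgets and the cumulative-drift mechanism are due to Anonymous (2027). Theorem 4.3 of that paper treats nonperiodic sign-balanced pairs, but repairs them with the nonlinear rule $\psi(\lambda v)$. Its Theorem 5.1 counts the features needed for a prescribed tilt by the number of distinct nonzero score differences. Our construction applies that counting idea to a quantized score. Our lower bounds concern every update with positive gain, whether or not it follows a prescribed tilt.

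**Cycles and fluctuations.** Decomposition (6) is Gordin's (1969). Testing a coboundary on periodic sequences, as in (8), is the elementary direction of the theory of Livšic (1972). The obstruction for finite-valued block factors comes from Ramsey theory and the study of finitely dependent colorings (Alon & Feldheim, 2014; Holroyd & Liggett, 2016).

**Functional equations.** Differentiating an equation between units to obtain algebraic constraints is an established method in function fields (Bombieri et al., 2001; Evertse & Zannier, 2008). Lemma C.1 combines differentiation with Ax's theorem, which lets it handle real feature values and an arbitrary analytic coefficient curve.

**Quantization.** The formula $1-N^{-2}$ is the classical variance ratio of a uniform quantizer. Cabral Farias & Brossier (2013) study the corresponding loss of Fisher information in estimation. In Theorem 5.2 the features may take arbitrary real values, and quantization is forced by the requirement that the gain persist at all lengths.
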